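# Sharp Power Bounds for Slope Breaks in Quantile Predictive Regressions with Many Persistent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the power of every test for a slope break at an unknown date in a quantile predictive regression with $p=\lfloor n^{\gamma_p}\rfloor$ predictors, $0<\gamma_p<1/5$. The predictors are Gaussian autoregressions with a common local-to-unity or mildly integrated root, and the errors are i.i.d. Power is averaged over break dates and minimized over the stable coefficients. Under local unit roots, a break in a given slope cannot be detected below the order $\sqrt p/n$, which is the IVX rate for the exponent $1-\gamma_p$. We find the exact power envelope. It is attained by a pivotal fluctuation test with any IVX exponent in $(1-\gamma_p,1)$. If the direction of the break is also unknown, the order under local unit roots is $\sqrt{p\log p}/n$, and the envelope is attained by a randomized test that looks only for an intercept shift. The bounds are proved for asymmetric Laplace errors and attained for every Lipschitz error density with the same sparsity.

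### Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| LUR, MI | local unit root, mildly integrated |
| $\mathcal{BB}$ | Brownian bridge, with covariance $\Gamma(\lambda,\lambda')=\lambda\wedge\lambda'-\lambda\lambda'$ |
| $Z$, $\Phi$ | a standard normal variable and its distribution function |
| $e_k$, $\Pi_k$ | the $k$-th unit vector, and the projection onto coordinates $t>k$ |
| w.o.p. | with probability at least $1-n^{-C}$, for every $C$ and all large $n$ |
| $U\prec u$ | for every $\delta>0$, $\lvert U\rvert\le n^\delta u$ w.o.p. |
| $U\approx U'$ | $U-U'\prec n^{-\delta}$ for some $\delta>0$ |

The last three relations are understood uniformly over dates and coordinates.

- **Research Objective:** To determine how much power any test can gain over IVX-based break tests when persistent predictors are numerous.
- **Research Findings:** In the model above, the number of predictors limits the detection rate exactly as an instrument does. A sufficiently persistent instrument then costs no power against a break in a given slope.

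## 1 Introduction

Tests of parameter stability in predictive regressions must cope with predictors whose autoregressive roots are close to one. Katsouris (2023) takes up this problem for regression quantiles, with a fixed number $p$ of predictors. He combines the fluctuation statistics of Qu (2008) and the Wald statistics of Andrews (1993) with the IVX instruments of Phillips and Magdalinos (2009) and Lee (2016).

When predictors and instruments have roots $1+c/n^{\gamma_x}$ and $1+c_z/n^{\gamma_z}$, his IVX statistics rest on the rate $n^{(1+\gamma_x\wedge\gamma_z)/2}$. Under local unit roots this is slower than the rate $n$ of ordinary quantile regression, and both kinds of statistic have nonpivotal limits. The instrument therefore appears to waste power. That paper gives no bound on what other tests can achieve.

We supply such bounds when $p=\lfloor n^{\gamma_p}\rfloor$ with $0<\gamma_p<1/5$, for Gaussian predictors with a common root and i.i.d. errors. The results are governed by

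$$
\omega=|c|\,n^{1-\gamma_x},\qquad \nu=p+\sqrt{p^2+\omega^2},\qquad D_n=\frac{n}{\sqrt{2\nu}}\asymp n^{(1+\gamma_*)/2},\qquad \gamma_*=\gamma_x\wedge(1-\gamma_p). \tag{1.1}
$$

Thus $D_n$ is the IVX rate with $1-\gamma_p$ in place of $\gamma_z$. We make three contributions. The bounds in each concern worst-case power over the stable coefficients, under asymmetric Laplace errors.

Firstly, against a break of order $1/D_n$ in a given slope, no test has greater weighted average power than the best test in the classical Brownian bridge change-point problem (Theorem 1). In particular, the IVX rate cannot be improved once $\gamma_p\ge1-\gamma_z$. For the customary $\gamma_z=0.95$, this requires only about $n^{0.05}$ predictors.

Secondly, if $\gamma_*<\gamma_z<1$, an IVX fluctuation process has a Brownian bridge null limit in both persistence classes and yields a test attaining the bound (Theorem 2). Without the instrument, the sup-score statistic diverges under the LUR null (Corollary 1).

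Thirdly, for LUR predictors we find the exact envelope against breaks in an unknown direction (Theorem 3). Not knowing which of the $p$ dimensions is affected costs only a factor of order $\sqrt{\log p}$ in the size of the break.

The mechanism is as follows. Projecting off many persistent regressors removes low frequencies, much as the IVX filter does. A slope break is the sum of a *kink*, built from the innovations after the break, and a *jump*, inherited from the level of the predictor at the break date. After projection, kinks have Brownian bridge covariances, while jumps at well separated dates are nearly orthogonal. At an unknown date the jump is therefore useless until it is very large. The instrument removes the jump and keeps the kink.

Section 2 describes the model and hypotheses, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Literature Review

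Firstly, the weighted average power criterion and the exponential form of the optimal statistic are due to Andrews and Ploberger (1994). Hansen (1992) and Georgiev et al. (2018) test stability with a fixed number of integrated or nearly integrated regressors. Hoga (2026) obtains pivotal quantile and CoVaR break tests for a fixed number of stationary or MI predictors, and leaves local unit roots open.

Secondly, Gupta and Seo (2025) extend the Andrews–Ploberger theory to a growing number of restrictions at root-$n$ scaling. Cho, Kley and Li (2024) give minimax detection bounds for high-dimensional regressions with i.i.d. Gaussian designs. Neither result covers the loss of information caused by persistent nuisance regressors. That many random walks can imitate other trends was shown by Phillips (1998), and the small eigenvalues of their Gram matrix appear in Mei and Shi (2024). Our split into kink and jump parallels the joined and disjoint broken trends of Perron and Zhu (2005). We know of no earlier published power bound for slope breaks with many persistent predictors.

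Thirdly, we borrow several tools. Approximating a random projection by a ridge residual operator is an idea found in Dereziński et al. (2020) and Cheng and Montanari (2024). The stable-rank condition of the former fails under local unit roots, so we derive the version we need from the convex Gaussian min-max theorem. The linearization of quantile scores follows Gutenbrunner et al. (1993) and He and Shao (2000). The truncated second moment method is as in Ingster and Suslina (2003).

## 2 Econometric Environment and Testing Problem

### 2.1 Econometric Model and Assumptions

Fix $\tau\in(0,1)$ and $\eta\in(0,1/2)$. We observe $y_1,\dots,y_n$ and $x_0,\dots,x_n\in\mathbb R^p$ generated by

$$
y_t=\beta_0+\big(\beta+\Delta\,1\{t>k\}\big)'x_{t-1}+\varphi'v_t+u_t,\qquad x_t=\varrho x_{t-1}+v_t,\qquad x_0=v_0. \tag{2.1}
$$

Here $k=\lfloor\lambda n\rfloor$ with $\lambda\in[\eta,1-\eta]$, and $\mathcal K$ is the set of such dates. The stable coefficients are $\theta=(\beta_0,\beta')'$. The vector $\varphi$ allows for endogeneity.

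**Assumption 1.**

1. $p=\lfloor n^{\gamma_p}\rfloor$ with $0<\gamma_p<1/5$.
2. $\varrho=1+c/n^{\gamma_x}$ with $c<0$, and either $\gamma_x=1$ (LUR) or $0<\gamma_x<1$ (MI).
3. The $v_t$ are i.i.d. $\mathcal N(0,I_p)$.
4. The $u_t$ are i.i.d. and independent of the $v_t$. They have a fixed Lipschitz density $f$, with $f(0)>0$ and $\mathbb P(u_t\le0)=\tau$.

Given the past, the $\tau$-quantile of $y_t$ is linear in $x_{t-1}$ with slope $\beta+\Delta1\{t>k\}$. Any positive definite innovation covariance reduces to condition 3 by a Cholesky change of variables.

Let $\rho_\tau(u)=u\psi_\tau(u)$, where $\psi_\tau(u)=\tau-1\{u<0\}$, and put $\sigma=\sqrt{\tau(1-\tau)}/f(0)$. The power bounds use the asymmetric Laplace density

$$
f(u)=f(0)\exp\Big\{-\frac{f(0)\rho_\tau(u)}{\tau(1-\tau)}\Big\}. \tag{2.2}
$$

Our tests attain these bounds for every $f$ in Assumption 1. Hence (2.2) is least favourable among densities with a given sparsity $1/f(0)$.

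### 2.2 Estimation Methodology

Let $X$ and $V$ have rows $x_{t-1}'$ and $v_t'$ for $1\le t\le n$, and let $\xi^j$ be column $j$ of $X$. Let $M_0$ and $M$ be the residual projections of $[\mathbf 1,X]$ and $W=[\mathbf 1,X,V]$. The matrix $M$ is observable, since replacing $v_t$ by $x_t-x_{t-1}$ does not change the span of $W$.

Run the ordinary $\tau$-quantile regression of $y_t$ on $(1,x_{t-1}',x_t'-x_{t-1}')$. The differences control for endogeneity, as in Xiao (2009). With residuals $\hat u_t$, set

$$
\hat\zeta_t=\frac{\psi_\tau(\hat u_t)}{\sqrt{\tau(1-\tau)}},\qquad \zeta_t=\frac{\psi_\tau(u_t)}{\sqrt{\tau(1-\tau)}}.
$$

The IVX instrument for the first predictor is $\tilde z_t=\varrho_z\tilde z_{t-1}+x_{1,t}-x_{1,t-1}$, where $\tilde z_0=x_{1,0}$, $\varrho_z=1+c_z/n^{\gamma_z}$ and $c_z<0$. Write $\tilde z=(\tilde z_0,\dots,\tilde z_{n-1})'$. We use a fluctuation process and an intercept scan:

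$$
\mathcal J_n(\lambda)=\frac{\sum_{t>\lfloor\lambda n\rfloor}\tilde z_{t-1}\hat\zeta_t}{2\|M\Pi_{\lfloor n/2\rfloor}\tilde z\|},\qquad
\mathcal S_n=\max_{k\in\mathcal K}\frac{\big|\sum_{t>k}\hat\zeta_t\big|}{\|M\Pi_k\mathbf 1\|}.
$$

Neither requires $c$, $\gamma_x$, $\varphi$ or $f(0)$. The process $\mathcal J_n$ differs from the IVX subgradient process of Katsouris (2023) in its residuals and normalization, and it concerns one coordinate.

### 2.3 Testing Hypotheses

Write $\Delta=\sigma h/D_n$. The null hypothesis is $h=0$.

**Testing Hypothesis A.** The first slope breaks: $h=be_1$, with $b$ bounded.

**Testing Hypothesis B.** The slope vector breaks in an unknown direction: $\|h\|=b\sqrt{2\log p}$, with $b>0$.

For $\alpha\in(0,1)$, let $\mathcal T_\alpha$ contain all sequences of possibly randomized tests $T_n$ with

$$
\limsup_{n}\sup_{\|\theta\|\le1}\mathbb E_{\theta,0}T_n\le\alpha .
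$$

These tests may use the true values of $c$, $\gamma_x$, $\varphi$ and $f$.

## 3 Power bounds for a fixed quantile level

### 3.1 Preliminary Setting

Put $r=1-\nu/n$, $\ell_n=p^{3/2}/\sqrt n$ and $J_k^j=\varrho x_{j,k-1}/\sqrt n$. Define the vectors

$$
a_k^j=\Pi_k\xi^j/D_n,\qquad z_k=\Pi_k\tilde z/D_n,\qquad s_k=\sqrt n\,\Pi_k\mathbf 1/D_n.
$$

A break adds $\sigma a_k(h)$ to $y$, where $a_k(h)=\sum_jh_ja_k^j$.

**Proposition 1.** Let Assumption 1 hold, let $N$ be $M_0$ or $M$, and let $k,l\in\mathcal K$.

(i) $a_k^{i\prime}Na_l^j\approx1\{i=j\}\,\Gamma(k/n,l/n)+J_k^iJ_l^j\,r^{|k-l|}$.

(ii) If $\gamma_*<\gamma_z<1$, then $z_k'Nz_l\approx\Gamma(k/n,l/n)$ and $z_k'Na_l^1\approx\Gamma(k/n,l/n)$. Here the subscripts of $z$ may range over $0,\dots,n$.

(iii) If $\gamma_x=1$, then $s_k'Ns_l\approx r^{|k-l|}$ and $s_k'Na_l^j\approx J_l^j\,r^{|k-l|}$.

(iv) Each vector $a$ covered by (i)–(iii) satisfies $\|a\|_\infty+\|Na\|_\infty\prec\ell_n$, and its least squares coefficient on $[\mathbf 1,X]$ has norm $\prec\ell_n$. An orthonormal basis of the span of $W$ has rows of norm $\prec p/\sqrt n$.

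The law of the predictors is rotation invariant. For each fixed $h$, the vector $a_k(h)$ therefore obeys the same bounds as $\|h\|a_k^1$.

**Lemma 1.** Let Assumption 1 hold and $\|h\|\le\log n$. Uniformly in $\theta$ and in the vectors $a$ of Proposition 1,

$$
a'\hat\zeta=a'M\zeta+a'Ma_k(h)+o_{\mathbb P}(1).
$$

### 3.2 A break in a given slope

Let $\mathsf Q_n\Rightarrow\mathsf Q$ be probability laws for $(b,\lambda)$ on $[-B,B]\times[\eta,1-\eta]$. Call the sequence *diffuse* if two independent draws from $\mathsf Q_n$ satisfy $\nu|\lambda-\lambda'|\to\infty$ in probability. Any fixed law under which $\lambda$ has no atoms is diffuse. Define

$$
\Lambda(Y)=\int e^{bY(\lambda)-b^2\lambda(1-\lambda)/2}\,d\mathsf Q,\qquad
\mathcal P_\alpha(\mathsf Q)=\min_{t\ge0}\Big\{\alpha t+\mathbb E\big(\Lambda(\mathcal{BB})-t\big)_+\Big\}.
$$

By the Neyman–Pearson lemma, $\mathcal P_\alpha(\mathsf Q)$ is the greatest $\mathsf Q$-average power at level $\alpha$ when one observes $\mathcal{BB}+b\,\Gamma(\cdot,\lambda)$.

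**Theorem 1.** Let Assumption 1 hold with the density (2.2), and let $\mathsf Q_n$ be diffuse. Every sequence in $\mathcal T_\alpha$ satisfies

$$
\limsup_n\ \inf_{\|\theta\|\le1}\int\mathbb E_{\theta,be_1,\lambda}T_n\,d\mathsf Q_n\le\mathcal P_\alpha(\mathsf Q).
$$

**Theorem 2.** Let Assumption 1 hold and $\gamma_*<\gamma_z<1$. The following hold uniformly in $\theta$.

(i) If $h=b_ne_1$ and $(b_n,\lambda_n)\to(b,\lambda)$, then $\mathcal J_n\Rightarrow\mathcal{BB}+b\,\Gamma(\cdot,\lambda)$ on $\mathcal D[0,1]$. In particular, $\mathcal J_n\Rightarrow\mathcal{BB}$ under the null.

(ii) Suppose $\mathsf Q(b\ne0)>0$, and let $t_\alpha$ be the $(1-\alpha)$-quantile of $\Lambda(\mathcal{BB})$. The test $1\{\Lambda(\mathcal J_n)>t_\alpha\}$ has limiting size $\alpha$ and limiting $\mathsf Q_n$-average power $\mathcal P_\alpha(\mathsf Q)$.

**Corollary 1.** Under Assumption 1 with $\gamma_x=1$ and $h=0$, the uninstrumented statistic $\max_{k\in\mathcal K}|a_k^{1\prime}\hat\zeta|/\|Ma_k^1\|$ tends to infinity in probability.

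**Remark 1.** A diffuse sequence may converge to a point mass at $(b,\lambda)$. The bound is then

$$
\Phi\big(|b|\sqrt{\lambda(1-\lambda)}-\Phi^{-1}(1-\alpha)\big).
$$

So no test is uniformly consistent against breaks of size $O(1/D_n)$, and worst-case power is trivial against breaks of size $o(1/D_n)$. Under LUR, diffuseness cannot be dropped. If the date is known exactly, Proposition 1(i) and Lemma 1 show that the uninstrumented score test has information $\lambda(1-\lambda)+(J_k^1)^2$ in place of $\lambda(1-\lambda)$.

### 3.3 A break in an unknown direction

Let $\gamma_x=1$, so that Hypothesis B means $\|\Delta\|\sim b\sigma\sqrt{8p\log p}/n$. Put

$$
\varsigma^2(\lambda)=\frac{e^{2c\lambda}-1}{2c},\qquad
\mathcal E(b,\lambda)=\alpha+(1-\alpha)\,\mathbb P\big(b\,\varsigma(\lambda)|Z|>1\big).
$$

**Theorem 3.** Let Assumption 1 hold with $\gamma_x=1$, and fix $b>0$.

(i) Let $f$ be (2.2), and let $\mathsf w$ be a bounded probability density on $[\eta,1-\eta]$. Every sequence in $\mathcal T_\alpha$ satisfies

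$$
\limsup_n\ \inf_{\|\theta\|\le1,\ \|h\|=b\sqrt{2\log p}}\int\mathbb E_{\theta,h,\lambda}T_n\,\mathsf w(\lambda)\,d\lambda\le\int\mathcal E(b,\lambda)\,\mathsf w(\lambda)\,d\lambda.
$$

(ii) Reject if $\mathcal S_n>\sqrt{2\log p}+1$, and otherwise reject with probability $\alpha$. This test has limiting size $\alpha$. For each $\lambda$, its power is at least $\mathcal E(b,\lambda)-o(1)$, uniformly in $\theta$ and in the direction of $h$.

One test is thus optimal for all $b$ and $\mathsf w$. Without the randomization, its size tends to zero.

**Remark 2.** Katsouris (2023) expects power not to depend on the location of the break. In the present model the envelope for Hypothesis A is symmetric under $\lambda\mapsto1-\lambda$. The envelope for Hypothesis B is strictly increasing in $\lambda$.

**Remark 3.** Testing all $p$ restrictions jointly is much less effective. With Gaussian $u_t$ of known variance and a known date, the least squares Wald statistic is conditionally noncentral $\chi^2_p$. Its noncentrality is $O_{\mathbb P}(\|h\|^2)$ by Proposition 1(i). Under LUR it therefore has trivial power when $\|\Delta\|=o(p^{3/4}/n)$.

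## 4 Conclusion

With many persistent predictors, the low-frequency information that an IVX instrument discards is already spent on estimating the stable coefficients. This limits every break test, and it lets a pivotal IVX test attain the envelope for a given slope.

The power bounds also apply to tests that are valid in any larger model containing ours. Attainment is proved only under Assumption 1. Unequal roots, non-Gaussian predictor innovations, fixed $p$, and Hypothesis B for MI predictors are not covered. The results are asymptotic, and we have not examined their finite-sample accuracy.

## 5 Appendix

Let $L$ be the $n\times n$ lag matrix and $A=I-\varrho L$. Then $\xi^j=A^{-1}\varepsilon^j$ with independent $\varepsilon^j\sim\mathcal N(0,I_n)$. Define

$$
\mu=\frac{(\varrho-r)(1-\varrho r)}{r},\qquad G=(AA'+\mu I)^{-1},\qquad R=A'GA,\qquad \langle a,w\rangle_R=a'Rw.
$$

We repeatedly use the bounds

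$$
2p\le\nu\le Cp\,\omega,\qquad \nu/n\approx0,\qquad p\ell_n\approx0,\qquad \|\xi^j\|_\infty\prec\sqrt{n/\omega}.
$$

We also use two standard Gaussian facts. By the Hanson–Wright inequality, $\varepsilon'H\varepsilon-\operatorname{tr}H\prec\|H\|_F$ for standard Gaussian $\varepsilon$ and fixed $H$. An $m\times p$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt p-t$, with probability at least $1-e^{-t^2/2}$. Lemmas 2–4 are proved in Section 5.2.

### 5.1 Proofs of the main results

#### 5.1.1 Proof of Proposition 1

By symmetry and a union bound, take $i,j\in\{1,2\}$.

*Step 1: inner products under $R$.* Define the kinks, the jumps and the normalized constant by

$$
\kappa_k^j=A^{-1}\Pi_k\varepsilon^j/D_n,\qquad \iota_k=\sqrt n\,A^{-1}e_{k+1}/D_n,\qquad o=\mathbf 1/\|\mathbf 1\|_R.
$$

For any vector $w$,

$$
A\Pi_kw=\Pi_kAw+\varrho w_ke_{k+1}, \tag{5.1}
$$

where the last term is absent for $k\in\{0,n\}$. Hence $a_k^j=\kappa_k^j+J_k^j\iota_k$, and $J_k^j\prec1$. Lemma 2 and the Hanson–Wright inequality give

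$$
\langle\kappa_k^i,\kappa_l^j\rangle_R\approx1\{i=j\}\Big(1-\frac{k\vee l}n\Big)\quad(0\le k,l\le n),\qquad
\langle\iota_k,\iota_l\rangle_R\approx r^{|k-l|}\quad(k,l\in\mathcal K).
$$

For fixed $w$, the product $\langle w,\kappa_k^j\rangle_R$ is centred Gaussian with variance at most $\|G\|\|w\|_R^2/D_n^2\le C\|w\|_R^2/\nu$. So the inner products of the kinks with $\iota_l$ and $o$ are $\approx0$.

Since $\|Aw\|\ge(\omega/n)\|w\|$ and $\mu\le C\nu^2/n^2$, we have $\|\mathbf 1\|_R\ge\sqrt n\,\omega/(C\nu)$. Also $A\mathbf 1=\varrho e_1+(\omega/n)\mathbf 1$. Lemma 2 then gives $|e_{k+1}'GA\mathbf 1|\le C\omega n/\nu^2$ for $k\in\mathcal K$. Thus $\langle\iota_k,o\rangle_R=O(\nu^{-1/2})$.

By (5.1), $\|s_k-\varrho\iota_k\|_R^2\le\omega^2\|G\|/D_n^2\le C\omega^2/\nu$. This is $\approx0$ when $\gamma_x=1$.

For the instrument, put $A_z=I-\varrho_zL$ and $\omega_z=n(1-\varrho_z)$. Then

$$
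\tilde z=(I-L)A_z^{-1}A^{-1}\varepsilon^1,\qquad A\tilde z-\varepsilon^1=-(1-\varrho_z)LA_z^{-1}\varepsilon^1.
$$

The coordinates of the last vector have variance at most $\omega_z/n$. The matrices $(I-L)A^{-1}$ and $(I-L)A_z^{-1}$ have absolute row sums at most 2, so $\|\tilde z\|_\infty\prec\sqrt{n/(\omega\vee\omega_z)}$. By (5.1) and Lemma 2,

$$
\|z_k-\kappa_k^1\|_R^2\prec D_n^{-2}\Big(\frac{n^2}{\nu^2}\,\omega_z+\frac n{\omega_z}\,\frac n\nu\Big)\asymp\frac{\omega_z}\nu+\frac1{\omega_z}.
$$

This is $\approx0$ when $\gamma_*<\gamma_z<1$.

*Step 2: passage to $M_0$.* All these vectors depend only on $\varepsilon^1$ and $\varepsilon^2$. Conditionally on those, Lemma 3 transfers every relation of Step 1 from $R$ to the residual projection $M_*$ of $\xi^3,\dots,\xi^p$.

To obtain $M_0$, project further off $M_*o$, $M_*\kappa_0^1$ and $M_*\kappa_0^2$, whose Gram matrix is $\approx I_3$. Up to terms $\approx0$, the only effect is to subtract $1\{i=j\}(1-k/n)(1-l/n)$ from the product of two kinks. What remains is $1\{i=j\}\Gamma(k/n,l/n)$. This proves (i)–(iii) for $M_0$.

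*Step 3: leverages and passage to $M$.* Let $m=\lceil2\nu\rceil\ge4p$. On the span of the vectors $(\sin\frac{\pi jt}{n+1})_t$, $1\le j\le m+1$, we have

$$
\|Aw\|\le\{\pi(m+1)+\omega\}\|w\|/n.
$$

So the covariance $(A'A)^{-1}$ of $\xi^j$ has $m+1$ eigenvalues above $n^2/(C\nu^2)$. By interlacing, the covariance of the demeaned column has $m$ such eigenvalues. The singular value bound shows that the demeaned design $\bar X$ satisfies $\bar X'\bar X\succeq(D_n^2/C)I$ w.o.p.

Hence the orthonormal basis $O_0=[\mathbf 1/\sqrt n,\ \bar X(\bar X'\bar X)^{-1/2}]$ has rows of norm $\prec p/\sqrt n$.

Suppose $w_t$ depends only on $v_0,\dots,v_{t-1}$ and $\|w\|_\infty\prec\bar w$. Each coordinate of $V'w$ is a martingale sum with conditionally Gaussian increments, so $\|V'w\|\prec\sqrt{np}\,\bar w$. Applying this to $\mathbf 1$ and to the columns of $X$ gives

$$
\|V'O_0\|\prec p\sqrt{\nu/\omega}\le Cp^{3/2}.
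$$

It follows that $V'M_0V\succeq(n/2)I$ w.o.p., and that the rows of $M_0V$ have norm $\prec\sqrt p$. The basis $O=[O_0,\ M_0V(V'M_0V)^{-1/2}]$ therefore has rows of norm $\prec p/\sqrt n$.

Each $a$ in (i)–(iii) is predictable in the same sense, with $\|a\|_\infty\prec\sqrt{p/n}$ and $\|a\|\prec\sqrt p$. Thus

$$
\|(M_0-M)a\|^2\le\frac2n\big(\|V'a\|+\|V'O_0\|\|a\|\big)^2\prec\frac{p^4}{n}\approx0.
$$

This proves (i)–(iii) for $M$. The row bound gives $\|a-Na\|_\infty\prec\ell_n$.

Finally, the slope of $a$ on $[\mathbf 1,X]$ has norm at most $C\|a\|/D_n\prec\sqrt p/D_n$. Its intercept is $\prec\sqrt{p/n}+\sqrt{pn/\omega}\,\sqrt p/D_n$. Both bounds are $O(\ell_n)$. ∎

#### 5.1.2 Proof of Lemma 1

Condition on the predictors. Residual vectors have the form $u+w$, where $w=\sigma Ma_k(h)-O\vartheta$ and $\vartheta\in\mathbb R^{2p+1}$. On the ball $\|\vartheta\|\le\sqrt p\log n$, Proposition 1 gives $\|w\|_\infty\prec\ell_n$ and $\|w\|^2\prec p$.

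Let $d$ be a column of $O$ or one of the vectors $Ma$, so that $\|d\|\prec1$ and $\|d\|_\infty\prec\ell_n$. The sum $d'\{\psi_\tau(u+w)-\psi_\tau(u)\}$ has mean $f(0)d'w+O(\|d\|_\infty\|w\|^2)$ and variance $\prec\ell_n$.

Take a $1/n$-net of the ball with $e^{O(p\log n)}$ points. By Bernstein's inequality, the deviations from the mean are $\prec\sqrt{p\ell_n}$ at all net points. Moving $\vartheta$ by at most $1/n$ changes the sum by at most $\|d\|_\infty\#\{t:|u_t+w_t|\le1/n\}$. This count has bounded mean, so it is $\prec p$ at all net points by Chernoff's bound. Hence, uniformly on the ball,

$$
d'\psi_\tau(u+w)\approx d'\psi_\tau(u)+f(0)\,d'w. \tag{5.2}
$$

Apply (5.2) to the columns of $O$. The subgradient $-O'\psi_\tau(u+w)$ of the convex objective equals $f(0)\vartheta+O_{\mathbb P}(\sqrt p)$. With probability tending to one it points strictly outward on the boundary of the ball, so every minimizer lies in the ball. Taking $d=Ma$ in (5.2) now gives the claim with $a'M\hat\zeta$ on the left.

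Almost surely at most $2p+1$ residuals vanish. By the first-order condition, $\psi_\tau(\hat u)$ becomes orthogonal to $W$ after those coordinates are changed by at most one. Therefore

$$
|(a-Ma)'\hat\zeta|\le Cp\,\|a-Ma\|_\infty\prec p\ell_n\approx0.\qquad\blacksquare
$$

#### 5.1.3 Proof of Theorem 1

*Step 1: removing the stable coefficients.* Take any prior on $(h,\lambda)$ with $\|h\|\le\log n$. Independently draw $\theta\sim\mathcal N(0,p^{-2}I_{p+1})$, so that $\mathbb P(\|\theta\|>1)\to0$. Write

$$
a_k(h)=m+[\mathbf 1,X]\hat\theta,\qquad m=M_0a_k(h).
$$

Given the predictors and $(h,\lambda)$, the laws of $\theta$ and $\theta+\sigma\hat\theta$ differ in total variation by at most $\sigma p\|\hat\theta\|\prec p\ell_n\approx0$. We may therefore replace the signal $a_k(h)$ by $m$.

Let $\bar T$ be the average over $\theta$ of $T_n$ evaluated at $y=[\mathbf 1,X]\theta+V\varphi+u$. Put

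$$
\mathcal L(m)=\prod_t\frac{f(u_t-\sigma m_t)}{f(u_t)},
$$

and let $\bar{\mathcal L}$ be its prior average. Then

$$
\mathbb E\bar T\le\alpha+o(1),\qquad \inf_{\|\theta\|\le1}(\text{prior-average power})\le\mathbb E[\bar T\bar{\mathcal L}]+o(1). \tag{5.3}
$$

*Step 2: finitely many dates.* Use the prior $\mathsf Q_n$. For every $t\ge0$,

$$
\mathbb E[\bar T\bar{\mathcal L}]\le t\,\mathbb E\bar T+1-\mathbb E(\bar{\mathcal L}\wedge t). \tag{5.4}
$$

Draw $(b_i,\lambda_i)$, $1\le i\le q$, independently from $\mathsf Q_n$. Let $m_i$ be the corresponding signals and $J_i=J^1_{k_i}$. By Jensen's inequality,

$$
\mathbb E(\bar{\mathcal L}\wedge t)\ge\mathbb E\Big[\Big(\frac1q\sum_i\mathcal L(m_i)\Big)\wedge t\Big].
$$

We have $\mathbb EJ_i^2\le1$. Proposition 1(i) and diffuseness give

$$
m_i'm_j=b_ib_j\big\{\Gamma(\lambda_i,\lambda_j)+1\{i=j\}J_i^2\big\}+o_{\mathbb P}(1).
$$

Pass to a subsequence along which $(b_i,\lambda_i,J_i)_{i\le q}$ converges in law. By Lemma 4, Proposition 1(iv) and Lindeberg's theorem, $(\mathcal L(m_i))_i\Rightarrow(\Lambda_iU_i)_i$, where

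$$
\Lambda_i=e^{b_i\mathcal{BB}(\lambda_i)-b_i^2\lambda_i(1-\lambda_i)/2},\qquad U_i=e^{b_iJ_iZ_i-b_i^2J_i^2/2}.
$$

Here the bridge, the i.i.d. standard normal $Z_i$ and the array $(b_i,\lambda_i,J_i)_i$ are independent.

*Step 3: the jumps average out.* Given the bridge and the array, the $U_i-1$ are independent and centred. Use second moments on $\{|J_i|\le S\}$ and first moments on its complement. This gives

$$
\mathbb E\Big|\frac1q\sum_i\Lambda_i(U_i-1)\Big|\le\frac{e^{B^2(1/4+S^2)/2}}{\sqrt q}+\frac2{S^2}.
$$

Also $\mathbb E|q^{-1}\sum_i\Lambda_i-\Lambda(\mathcal{BB})|^2\le e^{B^2/4}/q$. Neither bound depends on the subsequence. Letting $q\to\infty$ and then $S\to\infty$ yields

$$
\liminf_n\mathbb E(\bar{\mathcal L}\wedge t)\ge\mathbb E\big(\Lambda(\mathcal{BB})\wedge t\big).
$$

Insert this in (5.3)–(5.4), use $\mathbb E\Lambda(\mathcal{BB})=1$, and minimize over $t$. ∎

#### 5.1.4 Proof of Theorem 2

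**Part (i).** By Proposition 1(ii), $2\|Mz_{\lfloor n/2\rfloor}\|\approx1$ and the drift in Lemma 1 converges uniformly to $b\,\Gamma(\cdot,\lambda)$. It remains to treat $z_k'M\zeta$ conditionally on the predictors. Its finite-dimensional laws converge to those of $\mathcal{BB}$ by Lindeberg's theorem.

For some $\delta\in(0,1)$, w.o.p. $\|M(z_k-z_l)\|^2\le|k-l|/n+n^{-\delta}$ for all $k,l$. On a grid of sample fractions with mesh about $n^{-\delta}$, increments thus have fourth moments at most $C|k-l|^2/n^2$. The linear interpolant is therefore tight. By Hoeffding's inequality, its uniform distance from the process is $O_{\mathbb P}(n^{-\delta/2}\sqrt{\log n})$.

**Part (ii).** Write $\mathcal{BB}=\mathcal{BB}^\perp+2Z\,\Gamma(\cdot,1/2)$ with independent terms. Since $\Lambda(\mathcal{BB})$ is strictly convex in $Z$, its law has no atoms.

The law of $\mathcal{BB}+b\,\Gamma(\cdot,\lambda)$ has density $e^{b\mathcal{BB}(\lambda)-b^2\lambda(1-\lambda)/2}$ with respect to that of $\mathcal{BB}$. By (i), rejection probabilities converge along every convergent sequence $(b_n,\lambda_n)$. So the size tends to $\alpha$, and the average power tends to

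$$
\mathbb E\big[\Lambda(\mathcal{BB})1\{\Lambda(\mathcal{BB})>t_\alpha\}\big]=\mathcal P_\alpha(\mathsf Q).\qquad\blacksquare
$$

#### 5.1.5 Proof of Corollary 1

Take $q$ equally spaced fractions $\lambda_i$ in $[\eta,1-\eta]$. By Lemma 1 and Proposition 1(i), the studentized scores at these dates converge jointly to

$$
\frac{\mathcal{BB}(\lambda_i)+J_c(\lambda_i)Z_i}{\sqrt{\lambda_i(1-\lambda_i)+J_c(\lambda_i)^2}},\qquad i\le q.
$$

Here $J_c$ is an Ornstein–Uhlenbeck process independent of the bridge and of the i.i.d. normal $Z_i$. Almost surely it is bounded away from zero on some subinterval. The largest absolute value therefore diverges in probability as $q\to\infty$. ∎

#### 5.1.6 Proof of Theorem 3

**Part (i).** Draw $\lambda$ from $\mathsf w$. Give $h$ independent symmetric coordinates $\pm s$, where $s^2=2b^2p^{-1}\log p$. Put

$$
m=M_0a_k(h),\qquad J=\sum_jh_jJ_k^j,\qquad d_l=M_0s_l.
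$$

Condition on predictors for which the errors in Proposition 1 and the norms $\|d_l\|_\infty$ are at most $n^{-\delta}$. For small $\delta>0$ this event holds w.o.p.

Fix $\varkappa\in(0,1/2)$. Call $(h,\lambda)$ *good* if

$$
|J|\le(1-2\varkappa)\sqrt{2\log p},\qquad \sum_t|m_t|^3\le\frac1{\log n},\qquad \max_{l\in\mathcal K}\big|d_l'm-Jr^{|k-l|}\big|\le\frac1{\log n}.
$$

The second condition holds w.o.p. for each fixed $(h,\lambda)$, so its prior probability tends to one in probability. The prior probability of the third tends to one by Proposition 1(iii) and Hoeffding's inequality.

For the first condition, $p^{-1}\sum_j(J_k^j)^2\to\varsigma^2(\lambda)$ uniformly in probability, and $\max_j|J_k^j|\prec1$. By the Berry–Esseen theorem, the prior probability $q_n$ of the good set converges in probability to

$$
q_\varkappa=\int\mathbb P\big(b\,\varsigma(\lambda)|Z|\le1-2\varkappa\big)\,\mathsf w(\lambda)\,d\lambda.
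$$

Let $t=(1-\varkappa)\sqrt{2\log p}$. Let $\tilde{\mathcal L}\le\bar{\mathcal L}$ be the prior average of

$$
1\{\text{good}\}\,\mathcal L(m)\,1\{|d_k'\zeta|\le t\}.
$$

On the good set, Lemma 4 gives $\mathbb E[\mathcal L(m)1\{\pm d_k'\zeta>t\}]\le e^{-t+|J|+O(1)}\to0$. So $\mathbb E\tilde{\mathcal L}=q_n-o(1)$.

For the second moment, mark a second independent draw by a star. By Proposition 1(i),

$$
m'm^*=h'Hh^*+JJ^*r^{|k-k^*|},\qquad \|H\|_F^2\le C(p+p^2n^{-2\delta}),
$$

where $H$ depends only on the dates and the predictors. The moment generating function of a random sign is dominated by that of $Z$. Since $s^4\|H\|_F^2\to0$, it follows that

$$
\mathbb E_{h,h^*}e^{2h'Hh^*}\le\det(I-4s^4H'H)^{-1/2}\to1.
$$

Together with Jensen's inequality, this gives $e^{h'Hh^*}\to1$ in $L^2$, uniformly in the dates.

If $|k-k^*|>n(\log n)^2/p$, then $JJ^*r^{|k-k^*|}\to0$ for good pairs. Drop the truncation and apply Lemma 4. These pairs contribute at most $q_n^2+o(1)$ to $\mathbb E\tilde{\mathcal L}^2$.

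The remaining pairs have prior probability $O((\log n)^2/p)$. For them, use $1\{|d_k'\zeta|\le t\}\le e^{|J|t-Jd_k'\zeta}$. By Lemma 4, the logarithm of the expectation for a good pair is at most

$$
m'm^*-Jd_k'(m+m^*)+\tfrac12J^2\|d_k\|^2+|J|t+o(1)=h'Hh^*+|J|t-\tfrac12J^2+o(1).
$$

Since $|J|t-J^2/2\le t^2/2$, these pairs contribute $O\big((\log n)^2p^{(1-\varkappa)^2-1}\big)=o(1)$.

Thus $\tilde{\mathcal L}-q_n\to0$ in conditional mean square. Set $\tilde{\mathcal L}=0$ off the conditioning event. Unconditionally,

$$
\mathbb E[\bar T\bar{\mathcal L}]\le\mathbb E[\bar T\tilde{\mathcal L}]+\mathbb E[\bar{\mathcal L}-\tilde{\mathcal L}]\le\alpha q_\varkappa+1-q_\varkappa+o(1).
$$

Apply (5.3) and let $\varkappa\to0$.

**Part (ii).** Now put $d_k=Ms_k/\|Ms_k\|$. Under the null, Lemma 1 gives $\mathcal S_n=\max_k|d_k'\zeta|+o_{\mathbb P}(1)$.

Take a grid of $O(p(\log n)^4)$ dates with spacing at most $n/\{p(\log n)^4\}$. At each grid date, Bernstein's inequality gives

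$$
\mathbb P\big(|d_k'\zeta|>\sqrt{2\log p}+\tfrac12\big)\le Cp^{-1}e^{-\sqrt{2\log p}/2}.
$$

The sum over the grid tends to zero. Every other date $l$ has a grid neighbour $k$ with $\|d_k-d_l\|^2\le C(\log n)^{-4}$, by Proposition 1(iii). Hoeffding's inequality makes all the differences $(d_k-d_l)'\zeta$ uniformly $o_{\mathbb P}(1)$. So the scan rejects with vanishing probability.

Under the alternative, rotate the predictors so that $h=\|h\|e_1$. This leaves $\mathcal S_n$ unchanged. Evaluating the scan at the true date gives

$$
\mathcal S_n\ge b\sqrt{2\log p}\,|J_k^1|-O_{\mathbb P}(1).
$$

The claim follows from $J_k^1\Rightarrow\varsigma(\lambda)Z$. ∎

### 5.2 Auxiliary results

**Lemma 2.** Let $g_n=r/\{\varrho(1-r^2)\}$ and $q_s=r^{s-1}+r^{n-s}$. Then $ng_n/D_n^2\approx1$ and

$$
\big|G_{st}-g_nr^{|s-t|}\big|\le2g_nq_sq_t. \tag{5.5}
$$

Consequently, $\|G\|$ and the absolute row sums of $G$ are $O(n^2/\nu^2)$, and

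$$
\operatorname{tr}(\Pi_kG)/D_n^2\approx1-k/n,\qquad \|G\|_F\le(1+o(1))D_n^2/\sqrt\nu.
$$

The matrix $P=I-R$ satisfies $p^{-1}\operatorname{tr}P\approx1$ and $\operatorname{tr}P^2\le(\tfrac12+o(1))p$.

*Proof.* The inverse of $G^0=(g_nr^{|s-t|})_{s,t}$ is tridiagonal. Its off-diagonal entries are $-\varrho$. Its diagonal entries are $\varrho(r+1/r)=1+\varrho^2+\mu$, except that the first and last are $\varrho/r$. Hence

$$
AA'+\mu I=(G^0)^{-1}+\varrho r\,e_ne_n'-\varrho(\varrho-r)\,e_1e_1'.
$$

Apply the Sherman–Morrison formula to the two corrections in this order. Because $\varrho(\varrho-r)g_n\le1/2$, both resulting coefficients are at most $1/g_n$ in absolute value. The columns involved have entries at most $g_nq_s$ in absolute value. This proves (5.5), and the consequences follow by summing geometric series.

Finally, $P=\mu(A'A+\mu I)^{-1}$ has the same spectrum as $\mu G$. The identity $\nu^2-\omega^2=2p\nu$ gives $\mu D_n^2/p\approx1$. The trace bounds follow, using $\nu\ge2p$. ∎

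For the next lemma we use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2014, Theorem II.1, extending Gordon, 1988). Let $S_1,S_2$ be compact convex sets and let $F$ be continuous and convex-concave. Let the matrix $\mathsf Z$ and the vectors $\mathsf g,\mathsf g_0$ have independent standard normal entries. Define

$$
\Psi=\min_{\mathsf x\in S_1}\max_{\mathsf y\in S_2}\{\mathsf y'\mathsf Z\mathsf x+F(\mathsf x,\mathsf y)\},\qquad
\Psi^*=\min_{\mathsf x\in S_1}\max_{\mathsf y\in S_2}\{\|\mathsf x\|\mathsf g'\mathsf y+\|\mathsf y\|\mathsf g_0'\mathsf x+F(\mathsf x,\mathsf y)\}.
$$

Then $\mathbb P(|\Psi-m|>t)\le2\,\mathbb P(|\Psi^*-m|\ge t)$ for all real $m$ and all $t>0$.

**Lemma 3.** Let $M_*$ be the residual projection of $\xi^3,\dots,\xi^p$. There is $\delta>0$ such that, for each pair of nonrandom vectors $a,w$,

$$
|a'M_*w-a'Rw|\le Cn^{-\delta}\|a\|_R\|w\|_R\quad\text{w.o.p.}
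$$

The probability bound does not depend on $a$ or $w$.

*Proof.* By polarization, take $w=a$ and $a'Ra=1$. Let $K=(A'A)^{-1}$, so that $R=(I+\mu K)^{-1}$. In law, $\|M_*a\|=\min_{\mathsf x}\|a+K^{1/2}\mathsf Z\mathsf x\|$, with $\mathsf Z$ of size $n\times(p-2)$.

Apply the theorem with $S_1$ the ball of radius $S\ge1$, with $S_2$ the image of the unit ball under $K^{1/2}$, and with $F=\mathsf y'K^{-1/2}a$. In $\Psi^*$, the best direction of $\mathsf x$ is $-\mathsf g_0$. The minimax theorem then gives

$$
\Psi^*=\min\big\{\|a_s-K^{1/2}d\|:\ 0\le s\le S,\ \|d\|\le s\|\mathsf g_0\|\big\},\qquad a_s=a+sK^{1/2}\mathsf g.
$$

For $\mu_1\ge\mu$, put $R_1=(I+\mu_1K)^{-1}$ and $P_1=I-R_1$. The ridge criterion $\|a_s-K^{1/2}d\|^2+\|d\|^2/\mu_1$ has minimum $a_s'R_1a_s$, attained at $d_s=\mu_1K^{1/2}R_1a_s$. With $t=s/\sqrt{\mu_1}$, every feasible $d$ therefore satisfies

$$
\|a_s-K^{1/2}d\|^2\ge a'R_1a+2tY+t^2\big(\mathsf g'P_1\mathsf g-\|\mathsf g_0\|^2\big). \tag{5.6}
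$$

Here $Y$ is centred Gaussian with variance $a'R_1P_1a\le1$. Equality holds if $d=d_s$ and $\|d_s\|=s\|\mathsf g_0\|$. Let $\varkappa=n^{-\delta}$, with $\delta$ small enough.

For the lower bound, take $\mu_1=(1+\varkappa)\mu$. By Lemma 2,

$$
\operatorname{tr}P_1\ge\operatorname{tr}P+\tfrac\varkappa2\operatorname{tr}(P-P^2)\ge p+\varkappa p/5.
$$

So the coefficient of $t^2$ in (5.6) is at least $\varkappa p/6$ w.o.p. Minimizing over $t$ gives, w.o.p.,

$$
\Psi^{*2}\ge(1+\varkappa)^{-1}-6Y^2/(\varkappa p)\ge1-2\varkappa.
$$

For the upper bound, take $\mu_1=\mu$. Then $d_s=d_0+sP\mathsf g$ with $\|d_0\|^2\le\mu$, and Lemma 2 gives $\|P\mathsf g\|\le0.8\|\mathsf g_0\|$ w.o.p. By continuity, $\|d_s\|=s\|\mathsf g_0\|$ for some $s\le5\sqrt\mu/\|\mathsf g_0\|\le1$. At this $s$ we have $t=O(p^{-1/2})$ and equality in (5.6). Hence $\Psi^{*2}\le1+\varkappa$ w.o.p.

Neither event depends on $S$. Apply the theorem and let $S\to\infty$. ∎

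**Lemma 4.** Let $f$ be (2.2). Let $m,m^*,d$ be nonrandom vectors with $\sum_t(|m_t|^3+|m_t^*|^3+|d_t|^3)\to0$. Then

$$
\log\mathcal L(m)=m'\zeta-\tfrac12\|m\|^2+o_{\mathbb P}(1),
$$

$$
\log\mathbb E\big[\mathcal L(m)\mathcal L(m^*)e^{d'\zeta}\big]=m'm^*+d'(m+m^*)+\tfrac12\|d\|^2+o(1).
$$

*Proof.* By the identity of Knight (1998), the logarithm of the $t$-th factor of $\mathcal L(m)$ is

$$
m_t\zeta_t-\frac{f(0)}{\tau(1-\tau)}\int_0^{\sigma m_t}\big(1\{u_t\le s\}-1\{u_t\le0\}\big)\,ds.
$$

The subtracted term has mean $m_t^2/2+O(|m_t|^3)$ and is bounded by $C|m_t|1\{|u_t|\le\sigma|m_t|\}$. Its variance is thus $O(|m_t|^3)$, which proves the first claim.

The factor itself equals $1+m_t\zeta_t+\chi_t$, with $\mathbb E\chi_t=0$, $|\chi_t|\le C|m_t|$ and $\mathbb E|\chi_t|\le Cm_t^2$. Since $\zeta_t$ is bounded, the $t$-th factor of the expectation in the second claim is

$$
1+m_tm_t^*+d_t(m_t+m_t^*)+\tfrac12d_t^2+O\big(|m_t|^3+|m_t^*|^3+|d_t|^3\big).
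$$

Take logarithms and sum over $t$. ∎
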